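# Gaussian Complexities of Lipschitz Compositions: A Proof Without Chaining or Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett and Mendelson bounded the gaussian complexity of a Lipschitz function of several real-valued classes in terms of the complexities of those classes. We give a short, self-contained proof. If the outer function is $L$-Lipschitz for the Euclidean norm and vanishes at the origin, we show that the complexity of the composite class is at most $4L$ times the sum of the individual complexities. This implies their theorem, without its logarithmic factor. The only analytic tool is integration by parts in one variable. We also derive the usual consequences for risk bounds with bounded Lipschitz costs, for boolean combinations and for multiclass margins.

## 1 Introduction

Many learning methods compute several real-valued scores and pass them through a fixed nonlinear function, such as a loss or a boolean gate. An error bound for such a method depends on the complexity of the composite class, whereas the complexities that one can estimate are usually those of the classes of scores. A structural result is needed to connect the two. We work with the following measures of complexity, normalized as in [2].

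**Definition 1.** For a nonempty class $H$ of real functions and points $x_1,\dots,x_n$ of their domain, let
$$\hat G_n(H)=\mathbf E\sup_{h\in H}\Big|\frac2n\sum_{i=1}^n g_ih(x_i)\Big|,$$
where the $g_i$ are independent $N(0,1)$ variables. The *gaussian complexity* $G_n(H)$ is the mean of $\hat G_n(H)$ over an i.i.d. sample. Using independent uniform signs $\sigma_i$ in place of the $g_i$ defines the *Rademacher complexity* $R_n(H)$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and Lipschitz constants refer to it. A class $F$ of maps $f=(f_1,\dots,f_m):\mathcal X\to\mathbb R^m$ *lies in the direct sum* of real-valued classes $F_1,\dots,F_m$ if $f_j\in F_j$ for all $f\in F$ and all $j$. For $\phi:\mathcal Y\times\mathbb R^m\to\mathbb R$, the class $\phi\circ F$ consists of the maps $(x,y)\mapsto\phi(y,f(x))$ with $f\in F$. When we average over a sample, we assume that the suprema involved are measurable.

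Our subject is the main structural result of Bartlett and Mendelson [2, Theorem 12]. It is stated in terms of $\ell(H)=(\sqrt n/2)\hat G_n(H)$.

**Theorem 1 ([2]).** *Let $F$ lie in the direct sum of $F_1,\dots,F_m$. Let $\phi$ be bounded, with each $\phi(y,\cdot)$ $L$-Lipschitz and $\phi(y,0)=0$, and put $A=\sup_{f\in F}\|\phi\circ f\|_\infty$. There is an absolute constant $C$ such that, for all $n\ge3$ and all samples,*
$$\ell(\phi\circ F)\le C\max\Big(\frac A{\sqrt n},\,L\sum_{j=1}^m\ell(F_j)\Big)\log n .$$
*Moreover,*
$$G_n(\phi\circ F)\le C\Big(\frac An+L\sum_{j=1}^mG_n(F_j)\Big)\log n .$$

The proof in [2] goes through covering numbers, using Dudley's chaining bound and Sudakov's minoration. Two shorter routes are known.

The journal version [3, Theorem 14] gives $\hat G_n(\phi\circ F)\le 2L\sum_j\hat G_n(F_j)$ by quoting a gaussian comparison inequality of Slepian type, which carries the difficulty. That inequality, in the form due to Sudakov and Fernique, has a short proof by Chatterjee [4]. He joins two gaussian processes by a path and differentiates a smoothed maximum along it. He then finds the sign of the derivative by multivariate integration by parts and a computation with the Hessian and the covariances.

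Maurer [8], extending an argument of Meir and Zhang [10], avoids gaussian comparison. He combines a Khintchine inequality, a lemma that replaces one random sign by a random vector, and an induction over the sample. His theorem concerns Rademacher averages, and it yields Theorem 1 after a further step of conditioning on the $|g_i|$.

The proof given here has no path, no induction and no Khintchine inequality. We add the process to be bounded, $U$, to an independent process $V$ built from the scores, and we weight the indices exponentially according to $U+V$. Under these weights, the expected average of each process is proportional to a variance. Lipschitz maps with constant one do not increase variance, so $V$ accounts for at least half of the expected maximum of $U+V$. That is the whole argument.

The closest earlier work is Chatterjee's proof, which uses the same weights. In its terms, our observation is that the midpoint of the path is enough if one accepts a factor of two. The variance identity is standard in the theory of spin glasses; see Chu and Raginsky [5, Lemma 2] and the references there. The comparison inequality that we obtain is also known: Ledoux and Talagrand [7, Corollary 3.14] deduce it from Slepian's lemma. What we contribute is the proof, in which the identity is applied separately to the two summands under one set of weights. We know of no earlier appearance of this shortcut.

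Section 2 recalls how complexities enter risk bounds. Sections 3.1 and 3.2 contain the complete proof of Theorem 1, and depend on nothing else in the paper or in the literature. Sections 3.3 and 4 give applications. Appendix A recovers the constant $2L$ of [3], which Theorem 1 does not require.

## 2 Risk Bounds

The following result, a slight sharpening of [2, Theorem 5], is needed only for the applications. Both the statement and the proof are standard. We write $\hat{\mathbf E}_n$ for the average over an i.i.d. sample $(X_i,Y_i)_{i=1}^n$ distributed as $(X,Y)$, and we put $\tilde\phi(y,a)=\phi(y,a)-\phi(y,0)$.

**Theorem 2.** *Let $\mathcal L,\phi:\mathcal Y\times\mathbb R^m\to[0,1]$ satisfy $\mathcal L\le\phi$, let $F$ be a class of maps from $\mathcal X$ to $\mathbb R^m$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $f\in F$,*
$$\mathbf E\,\mathcal L(Y,f(X))\le\hat{\mathbf E}_n\phi(Y,f(X))+R_n(\tilde\phi\circ F)+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

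*Proof.* McDiarmid's inequality [9] states that if a function $\Phi$ of $n$ independent variables changes by at most $c$ when one variable is altered, then $\Pr(\Phi-\mathbf E\Phi\ge t)\le e^{-2t^2/(nc^2)}$ for $t>0$. It applies to $\Phi=\sup_{h\in\phi\circ F}(\mathbf Eh-\hat{\mathbf E}_nh)$ with $c=1/n$, so it suffices to bound $\mathbf E\Phi$.

Let $Z_i=(X_i,Y_i)$, and let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality and the symmetry of each pair $(Z_i,Z_i')$,
$$\mathbf E\Phi\le\mathbf E\sup_h\frac1n\sum_i\sigma_i\big(h(Z_i')-h(Z_i)\big)\le\mathbf E\sup_h\frac2n\sum_i\sigma_ih(Z_i).$$
The quantity $(2/n)\sum_i\sigma_i\phi(Y_i,0)$ has mean zero and does not depend on $h$. Subtracting it shows that the right side is at most $R_n(\tilde\phi\circ F)$. ∎

## 3 Estimating the Gaussian Complexities of Composite Classes

### 3.1 A Comparison Lemma

We use one property of a standard gaussian variable $g$. If $\psi:\mathbb R\to\mathbb R$ is smooth and $\psi,\psi'$ are bounded, then integration by parts against the density gives
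$$\mathbf E\,g\psi(g)=\mathbf E\,\psi'(g).\tag{1}$$

**Lemma 1.** *Let $T$ be a nonempty finite set, and let $u_t\in\mathbb R^d$ and $v_t\in\mathbb R^{d'}$ satisfy $\|u_s-u_t\|\le\|v_s-v_t\|$ for all $s,t\in T$. Put $U_t=\langle g,u_t\rangle$ and $V_t=\langle g',v_t\rangle$, where $g$ and $g'$ are independent standard gaussian vectors. Then*
$$\mathbf E\max_tU_t\le2\,\mathbf E\max_tV_t .$$

*Proof.* For $\beta>0$, define the random weights
$$p_t=\frac{e^{\beta(U_t+V_t)}}{\sum_se^{\beta(U_s+V_s)}} .$$
Let $u_{tk}$ be the $k$th coordinate of $u_t$. The derivative of its weighted mean is $\beta$ times its weighted variance:
$$\frac{\partial}{\partial g_k}\sum_tp_tu_{tk}=\beta\Big[\sum_tp_tu_{tk}^2-\Big(\sum_tp_tu_{tk}\Big)^2\Big]=\frac\beta2\sum_{s,t}p_sp_t(u_{sk}-u_{tk})^2 .$$
The mean and the variance are both bounded. Apply (1) in the variable $g_k$ and sum over $k$, and then do the same for $g'$ and $v$. This gives
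$$\mathbf E\sum_tp_tU_t=\frac\beta2\,\mathbf E\sum_{s,t}p_sp_t\|u_s-u_t\|^2\le\frac\beta2\,\mathbf E\sum_{s,t}p_sp_t\|v_s-v_t\|^2=\mathbf E\sum_tp_tV_t .\tag{2}$$
Hence $\mathbf E\sum_tp_t(U_t+V_t)\le2\,\mathbf E\max_tV_t$. As $\beta\to\infty$, the sum on the left tends to $\max_t(U_t+V_t)$, and it is dominated by the integrable variable $\max_t|U_t+V_t|$. Therefore
$$\mathbf E\max_tU_t\le\mathbf E\max_t(U_t+V_t)\le2\,\mathbf E\max_tV_t ,$$
where the first inequality is Jensen's, applied to the centered vector $V$ with $U$ held fixed. ∎

### 3.2 Lipschitz Functions on $\mathbb R^m$

We can now prove the main result. It needs neither the boundedness of $\phi$ nor the condition $n\ge3$.

**Theorem 3.** *Let $F$ lie in the direct sum of $F_1,\dots,F_m$, and let $L>0$. Suppose that, for all $y$, the function $\phi(y,\cdot)$ is $L$-Lipschitz and $\phi(y,0)=0$. Then for all $n\ge1$ and all samples $(x_i,y_i)_{i=1}^n$,*
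$$\hat G_n(\phi\circ F)\le4L\sum_{j=1}^m\hat G_n(F_j).$$
*Consequently, $G_n(\phi\circ F)\le4L\sum_jG_n(F_j)$.*

*Proof.* Let $T$ consist of finitely many members of $F$ together with the zero function. For $f\in T$, put
$$u_f=\big(\phi(y_i,f(x_i))\big)_{i}\in\mathbb R^n,\qquad v_f=\big(Lf_j(x_i)\big)_{i,j}\in\mathbb R^{nm}.$$
Squaring the Lipschitz condition and summing over $i$ shows that these vectors satisfy the hypothesis of Lemma 1. Since $U_0=0$, we have $\max_f|U_f|\le\max_fU_f+\max_f(-U_f)$, and the last two maxima have the same law. Thus
$$\mathbf E\max_{f\in T}|U_f|\le2\,\mathbf E\max_{f\in T}U_f\le4\,\mathbf E\max_{f\in T}V_f\le4L\sum_{j=1}^m\mathbf E\sup_{h\in F_j}\Big|\sum_{i=1}^ng'_{ij}h(x_i)\Big| .$$
The set $\{u_f:f\in F\}\subseteq\mathbb R^n$ has a countable dense subset, so monotone convergence allows us to replace $T$ by $F$ on the left. Multiplying by $2/n$ gives the first claim, and averaging over the sample gives the second. ∎

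Since $\ell=(\sqrt n/2)\hat G_n$ and $\log n\ge1$ for $n\ge3$, **both inequalities of Theorem 1 follow, with $C=4$.** (If $L=0$, then $\phi=0$ and there is nothing to prove.)

The corresponding risk bound, [2, Corollary 1], also loses its logarithmic factor, as it does in [3].

**Corollary 1.** *In the setting of Theorem 2, suppose that $F$ lies in the direct sum of $F_1,\dots,F_m$ and that each $\phi(y,\cdot)$ is $L$-Lipschitz, with $L>0$. With probability at least $1-\delta$, for all $f\in F$,*
$$\mathbf E\,\mathcal L(Y,f(X))\le\hat{\mathbf E}_n\phi(Y,f(X))+\sqrt{8\pi}\,L\sum_{j=1}^mG_n(F_j)+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

*Proof.* Write $g_i=\sigma_i|g_i|$. Since $\mathbf E|g_i|=\sqrt{2/\pi}$, Jensen's inequality in the variables $|g_i|$ gives $R_n\le\sqrt{\pi/2}\,G_n$. Now use Theorem 2, and apply Theorem 3 to $\tilde\phi$. ∎

### 3.3 Boolean Combinations

**Theorem 4.** *Let $b:\{\pm1\}^m\to\{\pm1\}$, and let $F_1,\dots,F_m$ be classes of $\{\pm1\}$-valued functions. The class $B$ of all functions $b(f_1,\dots,f_m)$ with $f_j\in F_j$ satisfies $G_n(B)\le4\sum_jG_n(F_j)$.*

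*Proof.* We use the extension of $b$ from [2, Theorem 13],
$$\phi(a)=\sum_{c\in\{\pm1\}^m}b(c)\max(0,1-\|a-c\|),\qquad a\in\mathbb R^m .$$
The summands are 1-Lipschitz, and they are nonzero on disjoint open balls, none of which contains the origin. So $\phi$ agrees with $b$ on the cube, and $\phi(0)=0$. Any segment splits into finitely many pieces, on each of which $\phi$ equals a single summand or zero. Hence $\phi$ is 1-Lipschitz, and Theorem 3 applies. ∎

## 4 An Example

Consider classification with labels $\mathcal Y=\{1,\dots,m\}$, where $m\ge2$. The *margin* of a score vector $a\in\mathbb R^m$ for the label $y$ is $M(y,a)=a_y-\max_{j\ne y}a_j$. Bounds of the following kind appear in [6, 8].

**Theorem 5.** *Let $F$ lie in the direct sum of $F_1,\dots,F_m$, and fix $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, for all $f\in F$,*
$$\Pr\big(M(Y,f(X))\le0\big)\le\hat{\mathbf E}_n\mathbf 1\big(M(Y,f(X))<\gamma\big)+\frac{4\sqrt\pi}{\gamma}\sum_{j=1}^mG_n(F_j)+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

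*Proof.* We have
$$|M(y,a)-M(y,a')|\le|a_y-a'_y|+\max_{j\ne y}|a_j-a_j'|\le\sqrt2\,\|a-a'\| .$$
The cost $\phi=\min(1,\max(0,1-M/\gamma))$ is therefore $(\sqrt2/\gamma)$-Lipschitz in $a$. It lies between $\mathbf 1(M\le0)$ and $\mathbf 1(M<\gamma)$, so Corollary 1 gives the result. ∎

## A Improving the Constant

Repeating the step in Lemma 1 removes its factor of two. This amounts to a discrete form of the usual interpolation. For $0\le\theta\le\pi/2$, let
$$w(\theta)=\mathbf E\max_t\,(U_t\sin\theta+V_t\cos\theta),$$
and take weights $p_t$ proportional to $\exp\big(\beta(U_t\sin\theta+V_t\cos\theta)\big)$. Put $a=\mathbf E\sum_tp_tU_t$ and $b=\mathbf E\sum_tp_tV_t$. The computation leading to (2) gives $a=D_u\sin\theta$ and $b=D_v\cos\theta$, where
$$D_u=\frac\beta2\,\mathbf E\sum_{s,t}p_sp_t\|u_s-u_t\|^2\le\frac\beta2\,\mathbf E\sum_{s,t}p_sp_t\|v_s-v_t\|^2=D_v .$$
A maximum is at least any weighted average, so for $0\le\alpha\le\theta$,
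$$w(\theta-\alpha)\ge a\sin(\theta-\alpha)+b\cos(\theta-\alpha)=(a\sin\theta+b\cos\theta)\cos\alpha+(D_v-D_u)\sin\theta\cos\theta\sin\alpha .$$
Dropping the last term and letting $\beta\to\infty$ gives $w(\theta-\alpha)\ge w(\theta)\cos\alpha$. After $N$ steps of size $\alpha=\pi/(2N)$, we have
$$\mathbf E\max_tV_t=w(0)\ge\cos^N\!\Big(\frac\pi{2N}\Big)\,w\Big(\frac\pi2\Big)=\cos^N\!\Big(\frac\pi{2N}\Big)\,\mathbf E\max_tU_t .$$
Letting $N\to\infty$ yields the Sudakov–Fernique inequality $\mathbf E\max_tU_t\le\mathbf E\max_tV_t$. With this in place of Lemma 1, the proof of Theorem 3 gives $2L$ instead of $4L$.

## References

1. R. J. Adler and J. E. Taylor. *Random Fields and Geometry.* Springer, 2007. (Background on gaussian comparison.)
2. P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. In *Computational Learning Theory (COLT 2001)*, Springer, 2001.
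3. P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.
4. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
5. Y. Chu and M. Raginsky. Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. arXiv:2502.06709, 2025.
6. V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.
7. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
8. A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
9. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
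10. R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.
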